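# Tip-offs for Transfinite Inquiry

Claude

*Autonomous unpublished manuscript*

Martin and Osherson [12, Thm. 42] proved that an inductive problem is solvable exactly when it is countable and each of its propositions has a *tip-off*, a countable stock of signals by which it can be recognized. Their vocabulary, their structures and the duration of their inquiries are countable too. The present essay removes these restrictions together.

Let $\kappa$ be any infinite cardinal. Allow vocabulary and structures of size at most $\kappa$, and let inquiry last $\kappa$ stages. If $\kappa$ is singular, we require Nature to finish reporting on each bounded set of observations at some stage. (For regular $\kappa$ she cannot avoid doing so.) We prove in ZFC:

> A problem is solvable if and only if it has a system of tip-offs in which no world triggers more than $\mathrm{cf}(\kappa)$ signals.

For $\kappa=\omega$ this is Martin and Osherson's theorem. In general, the count must be made world by world. We show that a bound on the *total* number of signals characterizes solvability if and only if $\kappa^{<\kappa}=\kappa$. At $\aleph_1$, therefore, the literal analogue of their theorem is equivalent to the continuum hypothesis.

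For regular uncountable $\kappa$ and vocabularies of size less than $\kappa$, we also obtain two criteria that do not mention tip-offs. One covers problems defined in $\mathcal L_{\kappa\omega}$ when the data are basic formulas. The other covers any number of elementary propositions and any kind of data.

Signals of this sort go back to Angluin [1]. The later characterizations for structures [3, 4], and the topological one in [2], keep countably many observations and inquiry of length $\omega$. Martin and Osherson mention a companion essay that admits uncountable structures. We have not seen it; their book [11], as we recall it, keeps environments of length $\omega$ when treating such structures. The nearest relative in logic is Vaught's theorem that invariant Borel classes are the $\mathcal L_{\kappa^+\kappa}$-definable ones when $\kappa^{<\kappa}=\kappa$ ([14]; see [8, Thm. 24]). Hyttinen, Moreno and Väänänen [10] develop Borel sets without that equation, and pass from invariant Borel sets to sentences. We know of no earlier characterization of solvability for inquiry of uncountable length. The case $\kappa^{<\kappa}=\kappa$ needs no new idea, so our work lies in the other cases.

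Here is the plan. Sections 1 and 2 set up the paradigm. Section 3 states the characterization and settles when counting suffices. Section 4 concerns special problems. All proofs are collected in Section 5.

## 1. Logical setting

### 1.1. Language and potential data

(1) CONVENTION: Fix an infinite cardinal $\kappa$, let $\lambda=\mathrm{cf}(\kappa)$, and fix a strictly increasing sequence $(\kappa_i)_{i<\lambda}$ cofinal in $\kappa$. *Small* means of size less than $\kappa$.

(a) **Sym** is a set of finitary nonlogical symbols, listed in order type at most $\kappa$. Identity belongs to the logic.

(b) $\mathit{Var}=\{v_\xi\mid\xi<\kappa\}$ supplies the free variables, and $V_\alpha=\{v_\xi\mid\xi<\alpha\}$. First-order formulas take their bound variables from a separate countable stock, so substitution never causes capture.

(c) **Obs**, the set of *observations*, is a nonempty set of first-order formulas closed under substitution of variables for variables.

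(d) Structures interpret **Sym** and have size at most $\kappa$. $\mathit{MOD}(T)$ is the class of such structures that satisfy $T$.

We write $\mathit{Var}(D)$ for the set of variables free in members of $D$, and $f(D)$ for the result of applying the substitution $f$ throughout $D$. The set of atomic and negated atomic formulas is $\mathcal L_{basic}$.

### 1.2. Bounded sets

The part played by finite sets in [12] is played here by bounded ones.

(2) DEFINITION: A set of variables is *bounded* if it is included in some $V_\alpha$ with $\alpha<\kappa$. A set of formulas is *bounded* if it is small and, for some $\alpha<\kappa$, all its free variables and nonlogical symbols have index below $\alpha$.

For regular $\kappa$, bounded just means small. Three facts will be used constantly.

(3) OBSERVATION:

(a) A union of fewer than $\lambda$ bounded sets is bounded.

(b) If $D$ is bounded and $f$ maps $\mathit{Var}(D)$ into a bounded set, then $f(D)$ is bounded.

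(c) There is an increasing sequence $(O_i)_{i<\lambda}$ of bounded subsets of **Obs** such that every bounded subset of **Obs** is included in some $O_i$.

For (c), if $\kappa>\omega$, let $O_i$ hold the observations whose free variables and symbols have index below $\kappa_i$. If $\kappa=\omega$, use initial segments of an enumeration of **Obs**. We fix such a sequence.

## 2. The paradigm

### 2.1. Worlds and problems

(4) DEFINITION: A *proposition* is a nonempty class of structures. A *problem* is a nonempty collection of pairwise disjoint propositions. A *world* is a pair $w=(\mathcal S,h)$, where $h$ is a *full assignment*, that is, a map of $\mathit{Var}$ onto $|\mathcal S|$. Its *diagram* is
$$\Delta(w)=\{\varphi\in\mathbf{Obs}\mid \mathcal S\models\varphi[h]\}.$$
The world is *for* $P$ if $\mathcal S\in P$, and *for* $\mathbf P$ if it is for some $P\in\mathbf P$.

No definability is asked of propositions, and a problem may have any number of them.

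### 2.2. Environments

The symbol $\sharp$ marks a pause. The *content* of a sequence is the set of formulas in it, and $e[\alpha]$ is the initial segment of $e$ of length $\alpha$.

(5) DEFINITION: An *environment* for $w$ is a sequence $e$ of length $\kappa$ over $\mathbf{Obs}\cup\{\sharp\}$ such that:

(a) $\mathit{content}(e)=\Delta(w)$;

(b) every bounded subset of $\Delta(w)$ is included in $\mathit{content}(e[\alpha])$ for some $\alpha<\kappa$.

Clause (b) follows from (a) when $\kappa$ is regular. For singular $\kappa$ it is a real assumption, and we offer no characterization without it. When $\kappa=\aleph_\omega$, for instance, it amounts to inquiry in $\omega$ rounds, each of which may deliver infinitely many facts.

### 2.3. Scientists and success

(6) DEFINITION: A *scientist* is a partial map $\Psi$ from sequences of length less than $\kappa$ over $\mathbf{Obs}\cup\{\sharp\}$ to classes of structures. $\Psi$ *solves* $\mathbf P$ if, for every $P\in\mathbf P$ and every environment $e$ for a world for $P$, we have $\emptyset\ne\Psi(e[\alpha])\subseteq P$ for all sufficiently large $\alpha<\kappa$. In this case $\mathbf P$ is *solvable*.

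With $\kappa=\omega$ we are back in the paradigm of [12]. Longer inquiry can do more.

(7) EXAMPLE: Let $\mathbf{Obs}=\mathcal L_{basic}$, and divide the linear orders into those that are well ordered and the rest. This problem is unsolvable for $\kappa=\omega$ [12, Prop. 41]. It is solvable for $\kappa=\aleph_1$: conjecture well-order until the data display an infinite descending chain.

## 3. Characterization

### 3.1. Bans and signals

We first need a counterpart of the refutable formulas of [12].

(8) DEFINITION: A *ban* is an expression $\forall X\,\neg\bigwedge D$, where $D$ is a bounded subset of **Obs** and $X\subseteq\mathit{Var}(D)$. Its *free variables* are those in $\mathit{Var}(D)-X$. Its *instances* are the sets $f(D)$, where $f$ maps $\mathit{Var}(D)$ into a bounded set of variables and fixes the free ones. A set of observations *violates* the ban if it includes an instance. The ban *holds* in $w$ if $\Delta(w)$ does not violate it.

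Because full assignments are onto, this is ordinary satisfaction when $\kappa$ is regular. When $\kappa$ is singular, the quantifier ranges over tuples that have a bounded set of names, as in Karp's chain logic (see [7]).

(9) DEFINITION: A *signal* is a triple $(O,Y,Z)$, where $O$ is a bounded subset of **Obs**, $Y\subseteq O$, and $Z$ is a set of bans whose free variables all lie in one bounded set. A world $w$ *triggers* the signal if $\Delta(w)\cap O=Y$. It *satisfies* the signal if, in addition, every ban in $Z$ holds in $w$.

The restriction on free variables is essential. Outside a bounded set of names, a signal can speak only by quantifying, so it cannot follow the order in which Nature names the remaining objects.

### 3.2. Tip-offs

(10) DEFINITION: A *tip-off* for $P$ in $\mathbf P$ is a set $\boldsymbol t_P$ of signals such that:

(a) every world for $P$ satisfies some member of $\boldsymbol t_P$;

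(b) no world for another proposition of $\mathbf P$ satisfies any member of $\boldsymbol t_P$.

A *system of tip-offs* for $\mathbf P$ is a choice of one tip-off for each $P\in\mathbf P$. Its *size* is the cardinality of $\bigcup_P\boldsymbol t_P$. It is *thin* if no world for $\mathbf P$ triggers more than $\lambda$ of its signals.

(11) EXAMPLE: Let $\kappa=\aleph_1$, let **Sym** consist of unary predicates $Q_n$ for $n<\omega$, and let $\mathbf{Obs}=\mathcal L_{basic}$. Sort the one-element structures by isomorphism type. With $O=\{Q_nv_0\mid n<\omega\}$, the signals $(O,Y,\emptyset)$ for $Y\subseteq O$ form a system of size $2^{\aleph_0}$. It is thin, since each world triggers just one of them.

### 3.3. Tip-offs and solvability

(12) PROPOSITION: A problem with a thin system of tip-offs is solvable.

(13) PROPOSITION: Every solvable problem has a system of tip-offs whose signals can be indexed as $\pi_{k,Y}$, for certain pairs with $k<\lambda$ and $Y\subseteq O_k$, so that $\pi_{k,Y}$ has the form $(O_k,Y,Z)$ with the free variables of $Z$ in $V_{\kappa_k}$.

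In such a system a world triggers at most one signal for each $k$. So we have our main result.

(14) THEOREM: For every infinite cardinal $\kappa$, and all **Sym** and **Obs** as in (1), a problem is solvable in the sense of (5) and (6) if and only if it has a thin system of tip-offs.

The difficulty is in Proposition (13). Copying the argument of [12] gives a signal for every locking pair, and a single world may trigger $\kappa^{<\kappa}$ of these. The classical remedy is to search for the least locking sequence [9]. But the least one may now have too many predecessors to be recognized in $\kappa$ stages. Instead, we run the construction behind the locking lemma of Blum and Blum [5] with a least choice *at every step*. Its outcome turns out to be fixed by a bounded part of the diagram.

### 3.4. When counting is enough

(15) COROLLARY: Suppose that $\kappa^{<\kappa}=\kappa$. Then a problem is solvable if and only if it has at most $\kappa$ propositions and each has a tip-off with at most $\kappa$ signals.

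For $\kappa=\omega$ this is [12, Thm. 42]. Indeed, bans are then refutable formulas, and so are the negations of the members of $O-Y$. Conversely, a refutable formula is equivalent to a finite conjunction of bans with no new free variables [12, proof of Lemma 92].

There is also a case in which counting works with no assumption on cardinal arithmetic.

(16) COROLLARY: Suppose that every observation has a negation in **Obs**, up to equivalence, with no new symbols or free variables. (This is true of $\mathcal L_{basic}$.) Then a problem with at most $\lambda$ propositions is solvable if and only if it has a system of tip-offs of size at most $\lambda$.

Might some other bound on size replace thinness in general? It cannot.

(17) THEOREM: Suppose that $\kappa^{<\kappa}>\kappa$. There are a cardinal $\theta\le\kappa^{<\kappa}$ and a small vocabulary of unary predicates such that, with $\mathbf{Obs}=\mathcal L_{basic}$:

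(a) some problem with $\theta$ propositions is solvable;

(b) some problem with two propositions is unsolvable, although it has a system of tip-offs of size at most $\theta$.

(18) COROLLARY: The following are equivalent.

(a) $\kappa^{<\kappa}=\kappa$.

(b) There is a cardinal $\nu$ such that, for all **Sym** and **Obs**, the solvable problems are exactly those with a system of tip-offs of size less than $\nu$.

For $\kappa=\aleph_1$, (b) is equivalent to the continuum hypothesis, even if **Sym** is required to be countable.

## 4. Special problems

### 4.1. Reflecting problems

(19) DEFINITION: A problem is *reflecting* if each of its propositions $P$ is closed under isomorphism and has the following property. For every world $(\mathcal S,h)$ for $P$, there are unboundedly many $\alpha<\kappa$ such that $h(V_\alpha)$ is the domain of a substructure of $\mathcal S$ belonging to $P$.

Let $\kappa$ be regular and uncountable, and let **Sym** be small. Closing under Skolem functions shows that a problem is reflecting whenever each proposition is axiomatized by a small set of $\mathcal L_{\kappa\omega}$-sentences. For such problems, Angluin's tell-tale condition [1] is all that remains of tip-offs.

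(20) THEOREM: Suppose that $\kappa$ is regular and uncountable, **Sym** is small, and $\mathbf{Obs}=\mathcal L_{basic}$. A reflecting problem $\mathbf P$ is solvable if and only if every $\mathcal S\in P\in\mathbf P$ has a small subset $A$ such that no substructure of $\mathcal S$ including $A$ belongs to another proposition of $\mathbf P$.

### 4.2. Elementary propositions

(21) DEFINITION: A ban $\forall X\neg\bigwedge D$ is *finite* if $D$ is finite; we then regard it as a first-order formula. A *signal sentence* is a finite disjunction of existential closures of finite conjunctions of observations and finite bans.

For $\mathbf{Obs}=\mathcal L_{basic}$ these are, up to equivalence, the $\exists\forall$ sentences. Martin and Osherson use sentences of this kind to characterize solvability for finite partitions of an elementary class [12, Thm. 59]. Given uncountable time, they handle any number of propositions.

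(22) THEOREM: Suppose that $\kappa$ is regular and uncountable, **Sym** is small, and every proposition of $\mathbf P$ has the form $\mathit{MOD}(T)$ for a first-order theory $T$. The following are equivalent.

(a) $\mathbf P$ is solvable.

(b) Every two-element subset of $\mathbf P$ is solvable.

(c) For all distinct $P,P'\in\mathbf P$, some signal sentence is true throughout $P$ and false throughout $P'$.

For example, basic data allow a scientist working for $\omega_1$ stages to tell apart all the completions of a countable model-complete theory. There may be continuum many of them, however large the continuum is.

Regularity cannot be dropped.

(23) PROPOSITION: Suppose that $\kappa$ is singular, **Sym** consists of unary $R_0,R_1$ and binary $K$, and $\mathbf{Obs}=\mathcal L_{basic}$. Let $\chi_m=\exists x(R_mx\wedge\forall y\neg Kxy)$ and $T=\{\chi_0\leftrightarrow\neg\chi_1\}$. Then $\{\mathit{MOD}(T\cup\{\chi_0\}),\mathit{MOD}(T\cup\{\chi_1\})\}$ is unsolvable.

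(24) COROLLARY: Let $\mathbf{Obs}=\mathcal L_{basic}$. The following statement holds for all countable **Sym** if and only if $\kappa$ is regular. When sentences $\chi_0,\dots,\chi_n$ partition the models of $T$, the problem $\{\mathit{MOD}(T\cup\{\chi_m\})\mid m\le n\}$ is solvable just in case each $\chi_m$ is equivalent in $T$ to an $\exists\forall$ sentence.

## 5. Proofs

### 5.1. Proof of Proposition (12)

We adapt the scientist of [12, Prop. 38]. Start with a thin system, and discard the signals satisfied by no world for $\mathbf P$. Each remaining signal lies in just one tip-off.

For $i<\lambda$ and $U\subseteq O_i$, let $A(i,U)$ be the set of signals $(O,Y,Z)$ in the system with $O\subseteq O_i$ and $U\cap O=Y$. If $U=\Delta(w)\cap O_i$ for a world $w$ for $\mathbf P$, then $w$ triggers all of them, so there are at most $\lambda$. Whenever $|A(i,U)|\le\lambda$, number its members with distinct ordinals below $\lambda$. Call the pairs $(i,j)\in\lambda\times\lambda$ *slots*, and arrange them in order type $\lambda$.

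Let $\sigma$ have content $C$. Slot $(i,j)$ is *live* at $\sigma$ if $A(i,C\cap O_i)$ has a member numbered $j$ and $C$ violates none of that member's bans. Let $\Psi(\sigma)$ be the proposition whose tip-off contains the signal in the first live slot, if there is one.

Now let $e$ be an environment for a world $w$ for $P\in\mathbf P$. Call $(i,j)$ *good* if $A(i,\Delta(w)\cap O_i)$ has a member numbered $j$ and $w$ satisfies it. A good slot exists by (10)a and (3)c.

Each slot is, from some stage on, live if and only if it is good. For by (5)b, the set $\mathit{content}(e[\alpha])\cap O_i$ eventually equals $\Delta(w)\cap O_i$. Also, instances of bans are bounded, so a ban that fails in $w$ is eventually violated by the data. A ban that holds in $w$ is never violated.

The first good slot has fewer than $\mathrm{cf}(\kappa)$ predecessors. Hence from some stage on it is the first live slot, and it holds a signal satisfied by $w$. By (10)b that signal belongs to $\boldsymbol t_P$. ∎

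### 5.2. Proof of Proposition (13)

Let $\Psi$ solve $\mathbf P$. Write $\psi(\sigma)=P$ when $\emptyset\ne\Psi(\sigma)\subseteq P\in\mathbf P$, and leave $\psi(\sigma)$ undefined otherwise.

*Trials.* A *trial* is a pair $(\sigma,f)$ of the following kind. The sequence $\sigma$, over $\mathbf{Obs}\cup\{\sharp\}$, has length less than $\kappa$ and bounded content. The function $f$ maps a bounded set of variables, including all those free in $\sigma$, into a bounded set of variables.

The *trace* of the trial is $f(\mathit{content}(\sigma))$, a bounded subset of **Obs**. A set $C\subseteq\mathbf{Obs}$ *supports* the trial if it includes the trace. One trial *extends* another if it does so in both coordinates. By (3)a, the union of a chain of fewer than $\lambda$ trials supported by $C$ is a trial supported by $C$. Fix a well-ordering of all trials.

An *upset* of $(\sigma,f)$ is an extension $(\tau,g)$ such that $\psi(\sigma)$ and $\psi(\tau)$ are not both defined and equal. In particular, if $\psi(\sigma)$ is undefined, the trial is an upset of itself.

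*Padding.* For each $f$ as above and each $i<\lambda$, fix an extension $f^i$ of $f$ with bounded domain and range. Choose it so that its domain includes $V_{\kappa_i}\cup\mathit{Var}(O_i)$ and its range includes $V_{\kappa_i}$. For $p=(\sigma,f)$ and $C\subseteq\mathbf{Obs}$, put
$$\mathit{pad}_i(p,C)=(\sigma',f^i).$$
Here $\sigma'$ is $\sigma$, followed in a fixed order by those $\varphi\in O_i$ with $f^i(\varphi)\in C$, followed by $\kappa_i$ pauses. This is a trial extending $p$, and $C$ supports it if $C$ supports $p$. It depends on $C$ only through $C\cap f^i(O_i)$.

(25) LEMMA: Let $w=(\mathcal S,h)$. Let $p_i=(\sigma_i,f_i)$, $i<\lambda$, be a chain of trials supported by $\Delta(w)$ in which each $p_{i+1}$ extends $\mathit{pad}_i(p_i,\Delta(w))$. Then $\bigcup_i\sigma_i$ is an environment for a world with structure $\mathcal S$.

*Proof:* The union $F$ of the $f_i$ maps $\mathit{Var}$ onto $\mathit{Var}$, so $w'=(\mathcal S,h\circ F)$ is a world. An observation $\varphi$ belongs to $\Delta(w')$ iff $F(\varphi)\in\Delta(w)$. Since the trials are supported, only members of $\Delta(w')$ appear in $\bigcup_i\sigma_i$. By padding, all of $\Delta(w')\cap O_i$ appears in $\sigma_{i+1}$, and the total length is $\kappa$. Now apply (3)c. ∎

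(26) LEMMA: Let $w$ be for $P\in\mathbf P$. If $\Delta(w)$ supports $q=(\sigma,f)$ but no upset of $q$, then $\psi(\sigma)=P$.

*Proof:* Put $p_0=q$ and $p_{i+1}=\mathit{pad}_i(p_i,\Delta(w))$, with unions at limits. No $p_i$ is an upset of $q$. By Lemma (25), $\psi$ therefore takes the value $\psi(\sigma)$ on arbitrarily long initial segments of an environment for a world for $P$. So $\psi(\sigma)=P$. ∎

*The search.* Given any $C\subseteq\mathbf{Obs}$, the *search in $C$* starts with $p_0=(\emptyset,\emptyset)$ and takes unions at limits. At step $i<\lambda$ it forms $q_i=\mathit{pad}_i(p_i,C)$. If $C$ supports no upset of $q_i$, the search halts with output $q_i$. Otherwise $p_{i+1}$ is the least upset of $q_i$ supported by $C$. All these trials are supported by $C$.

(27) LEMMA: Let $w$ be for $\mathbf P$. Then the search in $\Delta(w)$ halts. For all sufficiently large $k<\lambda$, the search in $\Delta(w)\cap O_k$ halts with the same output.

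*Proof:* Let $w$ be for $P$. If the search does not halt, Lemma (25) yields an environment for a world for $P$. For every $i$, the sequences of $q_i$ and $p_{i+1}$ are initial segments of it of length at least $\kappa_i$, and $\psi$ does not take the value $P$ on both. This contradicts the choice of $\Psi$.

So the search halts at some step $i<\lambda$. Write $p_l=(\sigma_l,f_l)$. Let $H$ be the union of the trace of $q_i$ and the sets $f_l^{\,l}(O_l)$ for $l\le i$. By (3), $H\subseteq O_k$ for all large $k$. Fix such a $k$ and put $C=\Delta(w)\cap O_k$.

We check by induction on $l\le i$ that the search in $C$ produces the same $p_l$ and $q_l$. The initial and limit steps are immediate. The paddings agree because $C$ and $\Delta(w)$ agree on $H$. For $l<i$, the trace of $p_{l+1}$ is included in the trace of $q_i$, so $C$ supports $p_{l+1}$. No earlier upset of $q_l$ is supported by $C$, since $C\subseteq\Delta(w)$. For the same reason $C$ supports no upset of $q_i$. ∎

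*The signals.* Let $k<\lambda$ and $Y\subseteq O_k$. Suppose that the search in $Y$ halts with output $q=(\sigma,f)$, and that $\mathit{range}(f)\subseteq V_{\kappa_k}$. Then $Y$ supports $q$ but no upset of $q$, so $\psi(\sigma)$ is defined. For each upset of $q$, with trace $D$, form the ban
$$\forall X\,\neg\textstyle\bigwedge D,\qquad X=\mathit{Var}(D)-\mathit{range}(f).$$
Let $Z$ be the set of these bans. Put $\pi_{k,Y}=(O_k,Y,Z)$ into $\boldsymbol t_{\psi(\sigma)}$. There are no other signals.

We claim that, for any world $w$:

(28) All bans in $Z$ hold in $w$ if and only if $\Delta(w)$ supports no upset of $q$.

It suffices to see that the instances of these bans are exactly the traces of upsets of $q$. The trace of an upset is an instance of its own ban. Conversely, let $r(D)$ be an instance of the ban formed from the upset $(\tau,g)$. Extend $r$ by the identity outside $\mathit{Var}(D)$. Then $r$ fixes $\mathit{range}(f)$ pointwise, so $(\tau,r\circ g)$ is a trial extending $q$. It is an upset, because its sequence is still $\tau$, and its trace is $r(D)$. This proves (28).

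Suppose that a world $w$ for $P\in\mathbf P$ satisfies $\pi_{k,Y}$. Then $Y\subseteq\Delta(w)$, so $\Delta(w)$ supports $q$. By (28) and Lemma (26), $\psi(\sigma)=P$. This gives (10)b.

Finally, let $w$ be any world for $P\in\mathbf P$, and let $q=(\sigma,f)$ be the output of the search in $\Delta(w)$. Take $k$ large enough for Lemma (27) and for $\mathit{range}(f)\subseteq V_{\kappa_k}$. With $Y=\Delta(w)\cap O_k$, the signal $\pi_{k,Y}$ exists and is built from $q$. It is triggered by $w$, and satisfied by (28). By the preceding paragraph it belongs to $\boldsymbol t_P$. This gives (10)a. ∎

### 5.3. Proof of Corollaries (15) and (16)

A system of size at most $\lambda$ is thin. This gives sufficiency in both corollaries, since $\kappa^{<\kappa}=\kappa$ implies $\lambda=\kappa$.

For necessity in (15), there are at most $\kappa^{<\kappa}$ pairs $(k,Y)$ in Proposition (13). Distinct propositions need distinct signals, so there are at most $\kappa$ propositions as well.

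For necessity in (16), fix $k$ and $P$. We merge the signals $\pi_{k,Y}\in\boldsymbol t_P$ into one. For $Y\subseteq O_k$, let $Y^*\subseteq\mathbf{Obs}$ consist of $Y$ and the promised negations of the members of $O_k-Y$. It is bounded, and $Y^*\subseteq\Delta(w)$ iff $\Delta(w)\cap O_k=Y$. Form a set $Z_{k,P}$ of bans by treating each $Y\subseteq O_k$ as follows.

(a) Suppose that $\pi_{k,Y}=(O_k,Y,Z)$ exists and lies in $\boldsymbol t_P$. For each ban $\forall X\neg\bigwedge D$ in $Z$, rename $X$ to a bounded set disjoint from $V_{\kappa_k}\cup\mathit{Var}(O_k)$, and include $\forall X\neg\bigwedge(Y^*\cup D)$.

(b) Otherwise, include $\neg\bigwedge Y^*$.

All free variables lie in $V_{\kappa_k}\cup\mathit{Var}(O_k)$. In a world $w$, the bans contributed by $Y\neq\Delta(w)\cap O_k$ hold automatically. Hence $w$ satisfies $(\emptyset,\emptyset,Z_{k,P})$ iff it satisfies some $\pi_{k,Y}\in\boldsymbol t_P$. As $k$ varies, these $\lambda$ signals form a tip-off for $P$. ∎

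### 5.4. Proof of Theorem (17) and Corollary (18)

Let $\theta=\lambda^+$ if $\lambda^{<\lambda}\le\lambda^+$, and $\theta=\lambda^{++}$ otherwise. Three lemmas come first, none of which assumes $\kappa^{<\kappa}>\kappa$. The first is known from Shelah's theory of approachability (see [13]); we include a proof of the form we need.

(29) LEMMA: There are a stationary $E\subseteq\theta$, sets $F_\beta\subseteq\theta^{<\lambda}$ of size less than $\theta$ for $\beta<\theta$, and increasing cofinal maps $x_\delta:\lambda\to\delta$ for $\delta\in E$, such that every proper initial segment of $x_\delta$ lies in $\bigcup_{\beta<\delta}F_\beta$.

*Proof:* Suppose that $\lambda^{<\lambda}\le\lambda^+$. Then $\theta^{<\lambda}$ can be listed as $(s_\beta)_{\beta<\theta}$. Put $F_\beta=\{s_\beta\}$, and let $E$ be the set of $\delta$ for which a suitable $x_\delta$ exists. Given a club, choose $x(i)$ in it, for $i<\lambda$, above all earlier values and above the index of $x{\restriction}i$. Then $\sup x$ belongs both to the club and to $E$.

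Now suppose that $\theta=\lambda^{++}$, and let $E=\{\delta<\theta\mid\mathrm{cf}(\delta)=\lambda\}$. For $0<\gamma<\theta$ fix a surjection $u_\gamma:\lambda^+\to\gamma$, and write $N_\gamma^\xi=\{u_\gamma(\zeta)\mid\zeta<\xi\}$. For each $\rho<\lambda^+$ of cofinality $\lambda$, fix an increasing cofinal $c_\rho:\lambda\to\rho$.

Given $\delta\in E$, choose $\xi_0<\lambda^+$ with $N_\delta^{\xi_0}$ cofinal in $\delta$. Recursively choose $\xi_{n+1}>\xi_n$ below $\lambda^+$ so that, for all nonzero $\gamma\in N_\delta^{\xi_n}$,
$$N_\gamma^{\xi_n}\subseteq N_\delta^{\xi_{n+1}}\quad\text{and}\quad N_\delta^{\xi_n}\cap\gamma\subseteq N_\gamma^{\xi_{n+1}}.$$
Let $\xi=\sup_n\xi_n$ and $N=N_\delta^\xi$. Then $N\cap\gamma=N_\gamma^\xi$ for all nonzero $\gamma\in N$. Let $\rho$ be the order type of $N$, and let $x_\delta(i)$ be the element of $N$ in position $c_\rho(i)$.

For $i>0$, the sequence $x_\delta{\restriction}i$ is determined by $x_\delta(i)$, $\xi$, $\rho$ and $i$. So the set $F_\beta=\{x_\delta{\restriction}i\mid\delta\in E,\ i<\lambda,\ x_\delta(i)=\beta\}$ has size at most $\lambda^+$. ∎

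Let $\Lambda=\lambda\times\theta\times\theta$. We identify $z\in(\theta\times\theta)^\lambda$ both with its graph, a subset of $\Lambda$, and with its pair $(x,y)$ of coordinate sequences. For $\delta\in E$ and $j<\lambda$, put
$$W_\delta=\{(i,x_\delta(i),\beta)\in\Lambda\mid\beta<\delta\},\qquad W_{\delta,j}=\{(i,x_\delta(i),\beta)\in\Lambda\mid i<j\text{ or }\beta=\delta\}.$$
Let $\mathcal W_0$ be the family of the $W_\delta$, and $\mathcal W_1$ the family of the $W_{\delta,j}$. Each has size at most $\theta$. Let $\mathcal C_m$ be the set of $z$ included in some member of $\mathcal W_m$.

Thus $\mathcal C_0$ consists of the pairs $(x_\delta,y)$ with $y$ everywhere below $\delta$, and $\mathcal C_1$ of those with $y$ eventually equal to $\delta$. These sets are nonempty. They are disjoint because $x_\delta$ determines $\delta$.

(30) LEMMA: There is no function $G$ on $(\theta\times\theta)^{<\lambda}$ such that, for $m=0,1$ and all $z\in\mathcal C_m$, we have $G(z{\restriction}j)=m$ for all sufficiently large $j<\lambda$.

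*Proof:* Suppose that $G$ is such a function. For $s\in\theta^{\le\lambda}$ we build a chain of sequences $t_k$, $k<\lambda$, starting from $\emptyset$ and taking unions at limits. Given $t_k$, look for the lexicographically least $(j,\gamma)\in\lambda\times\theta$ such that:

(a) $\mathit{length}(t_k)<j\le\mathit{length}(s)$;

(b) $G(s{\restriction}j,t)=1$, where $t$ is $t_k$ continued to length $j$ with the constant value $\gamma$.

Let $t_{k+1}$ be this $t$. If there is no such pair, stop.

If $s$ has length less than $\lambda$, the construction stops after fewer than $\lambda$ steps, so all values used lie below some $b(s)<\theta$. Since $\theta$ is regular and $E$ is stationary, there is $\delta\in E$ such that $b(s)<\delta$ whenever $s\in F_\beta$ and $\beta<\delta$.

Run the construction for $s=x_\delta$. It never stops. Indeed, continuing $t_k$ forever with the value $\delta$ produces, together with $x_\delta$, a member of $\mathcal C_1$. So $(j,\delta)$ qualifies for large $j$.

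Suppose that $t_{k+1}$ has length $j$. Every pair chosen so far has first coordinate at most $j$, so the construction for $x_\delta{\restriction}j$ makes the same choices up to this point. Hence the values of $t_{k+1}$ lie below $b(x_\delta{\restriction}j)<\delta$.

It follows that $z=(x_\delta,\bigcup_kt_k)$ belongs to $\mathcal C_0$. Yet $G(z{\restriction}j)=1$ for unboundedly many $j$, a contradiction. ∎

(31) LEMMA: Let $P_0,P_1$ be disjoint propositions. Suppose that each $z\in(\theta\times\theta)^\lambda$ is assigned a world $w_z$, which is for $P_m$ whenever $z\in\mathcal C_m$. Suppose also that for each $i<\lambda$ there is $\ell_i<\lambda$ such that $\Delta(w_z)\cap O_i$ depends only on $z{\restriction}\ell_i$. Then $\{P_0,P_1\}$ is unsolvable.

*Proof:* Build an environment $e_z$ for $w_z$ from $\lambda$ blocks. Block $i$ lists $O_i$ in a fixed order, with $\sharp$ in place of the formulas false in $w_z$, and ends with $\kappa_i$ pauses. The total length $\alpha_i$ of the blocks before $i$ does not depend on $z$.

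For $j<\lambda$, let $i(j)$ be the least $i$ with $i=j$ or $\ell_i>j$. Then $e_z[\alpha_{i(j)}]$ depends only on $z{\restriction}j$, and $\alpha_{i(j)}$ tends to $\kappa$ as $j$ tends to $\lambda$. Given a scientist $\Psi$, put $G(z{\restriction}j)=1$ if $\emptyset\neq\Psi(e_z[\alpha_{i(j)}])\subseteq P_1$, and $G(z{\restriction}j)=0$ otherwise. If $\Psi$ solved $\{P_0,P_1\}$, this $G$ would contradict Lemma (30). ∎

*Proof of Theorem (17):* There is an infinite $\mu<\kappa$ with $\theta\le2^\mu$. If $\kappa$ is singular, take $\mu=\theta$. If $\kappa$ is regular, the hypothesis and the choice of $\theta$ give $\theta\le\kappa^{<\kappa}=2^{<\kappa}$, and $\theta$ is a successor cardinal.

Let **Sym** consist of $\mu$ unary predicates, listed in order type $\mu$. Give each member of $\Lambda$ its own subset of **Sym**. An element *bears* $a\in\Lambda$ if it satisfies exactly the predicates in the subset given to $a$. Let $D_a$ be the bounded set of basic formulas saying that $v_0$ bears $a$.

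For (a), take one proposition for each $a\in\Lambda$, consisting of the one-element structures whose element bears $a$. A scientist solves this problem by waiting until the data include some $D_a$.

For (b), let $\mathcal S_z$ have domain $\lambda$, with element $i$ bearing $(i,z(i))$. Let $P_m=\{\mathcal S_z\mid z\in\mathcal C_m\}$. For $W\subseteq\Lambda$, consider the signal
$$\big(\emptyset,\ \emptyset,\ \{\forall v_0\,\neg\textstyle\bigwedge D_a\mid a\in\Lambda-W\}\big).$$
A world with structure $\mathcal S_z$ satisfies it iff $z\subseteq W$. So the signals with $W\in\mathcal W_m$ form a tip-off for $P_m$, and the system has size at most $\theta$.

Now let $h(v_\xi)$ be the least $i$ with $\xi\le\kappa_i$. This is a full assignment, and it maps bounded sets of variables to bounded subsets of $\lambda$. Lemma (31) applies to $w_z=(\mathcal S_z,h)$, so $\{P_0,P_1\}$ is unsolvable. ∎

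*Proof of Corollary (18):* If $\kappa^{<\kappa}=\kappa$, take $\nu=\kappa^+$ and use Corollary (15). Otherwise, (17)a forces $\nu>\theta$, and then (17)b is a counterexample. For $\kappa=\aleph_1$ we have $\kappa^{<\kappa}=2^{\aleph_0}$, and the vocabulary in (17) is countable. ∎

### 5.5. Proof of Theorem (20)

Suppose that $\mathbf P$ is solvable, and let $(\mathcal S,h)$ be for $P$. By Theorem (14) it satisfies a signal $(O,Y,Z)$ in a tip-off for $P$. Let $X$ be a small set containing $\mathit{Var}(O)$ and the free variables of $Z$, and put $A=h(X)$.

If a substructure $\mathcal U$ includes $A$, extend $h{\restriction}X$ to a full assignment $g$ to $\mathcal U$. Basic formulas keep their truth values in substructures, and universal formulas remain true. So $(\mathcal U,g)$ satisfies the signal, and $\mathcal U$ belongs to no other proposition.

For the converse, let $B_\alpha$ be the small set of basic formulas with variables in $V_\alpha$, where $0<\alpha<\kappa$. Say that $Y\subseteq B_\alpha$ *describes $P$ at $\alpha$* if $Y$ is the set of members of $B_\alpha$ true in some $\mathcal U\in P$ under an assignment of $V_\alpha$ onto $|\mathcal U|$. Such a $Y$ determines $\mathcal U$ up to isomorphism, and hence determines $P$.

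For each such $\alpha$ and $Y$, put $(B_\alpha,Y,Z)$ into $\boldsymbol t_P$. Here $Z$ consists of all bans $\forall(V_\beta-V_\alpha)\,\neg\bigwedge Y'$ such that $\alpha\le\beta<\kappa$ and $Y'$ describes a proposition other than $P$ at $\beta$. A world triggers at most one signal for each $\alpha$.

Let $(\mathcal S,h)$ be for $P$, with $A$ as in the theorem. By reflection, choose $\alpha$ so that $h(V_\alpha)$ includes $A$ and is the domain of a substructure in $P$. Then $(\mathcal S,h)$ triggers a signal of $\boldsymbol t_P$ at $\alpha$. A violation of one of its bans would exhibit a substructure of $\mathcal S$ that includes $A$ and belongs to another proposition. So (10)a holds.

If $w$ is for $P'\ne P$, then by reflection $\Delta(w)\cap B_\beta$ describes $P'$ at $\beta$ for unboundedly many $\beta$. Hence $w$ violates a ban of every signal in $\boldsymbol t_P$, and (10)b holds. The system is thin, so Theorem (14) applies. ∎

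### 5.6. Proof of Theorem (22)

Plainly (a) implies (b).

*(c) implies (a).* Up to renaming of variables there are fewer than $\kappa$ signal sentences. Choose, from a small set $\Gamma$ of them, a sentence $\chi(P,P')$ for each ordered pair as in (c).

List in order type $\kappa$ all pairs $(Y,Z)$, where $Y$ is a finite set of observations and $Z$ is a finite set of finite bans. Call $(Y,Z)$ a *witness* for $\chi$ if $Y\cup Z$ implies $\chi$. Since full assignments are onto, a signal sentence is true in a world iff the world satisfies one of its witnesses.

Let $r_\chi(\sigma)$ be the least index of a witness $(Y,Z)$ for $\chi$ such that $\mathit{content}(\sigma)$ includes $Y$ and violates no member of $Z$. If there is none, let $r_\chi(\sigma)=\kappa$. The scientist conjectures $P$ when
$$r_{\chi(P,P')}(\sigma)<r_{\chi(P',P)}(\sigma)\quad\text{for all }P'\in\mathbf P-\{P\}.$$
At most one $P$ meets this condition.

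Fix an environment for a world $w$ for $P$. By regularity there is $\gamma<\kappa$ such that every true member of $\Gamma$ has a witness of index below $\gamma$ satisfied by $w$. Again by regularity, from some stage on the pairs of index below $\gamma$ that pass the test are exactly those satisfied by $w$. From then on, $r_\chi<\gamma$ for true $\chi\in\Gamma$ and $r_\chi\ge\gamma$ for false $\chi\in\Gamma$. So the scientist conjectures $P$.

*(b) implies (c).* We use a variant of the sandwich construction [6]. Suppose that (c) fails for $P=\mathit{MOD}(T)$ and $P'=\mathit{MOD}(T')$, while $\Psi$ solves $\{P,P'\}$. Signal sentences are closed under finite disjunction. So by compactness, $T$ has a small model $\mathcal A_0$ in which every signal sentence refuted by $T'$ is false. In other words, every signal sentence true in $\mathcal A_0$ is consistent with $T'$.

We build, for $i<\kappa$, an elementary chain of small structures $\mathcal A_i$, a chain of assignments $a_i$ into $\mathcal A_i$ with small domains, and a chain of sequences $\sigma_i$ of length less than $\kappa$. The variables free in $\sigma_i$ will lie in the domain of $a_i$, and its content will be true under $a_i$. Start with $a_0$ and $\sigma_0$ empty, and take unions at limits. The successor step has three parts.

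1. Extend $a_i$ to a map $a$ of a small set $X\supseteq V_i\cup\mathit{Var}(O_i)$ onto $|\mathcal A_i|$. Obtain $\sigma$ from $\sigma_i$ by appending the members of $O_i$ true under $a$, and then a pause.

2. Let $\Theta$ be the set of observations and finite bans, with free variables in $X$, that are true in $\mathcal A_i$ under $a$. The existential closure of a finite conjunction from $\Theta$ is a signal sentence true in $\mathcal A_0$. So $\Theta$ is satisfied in some small $\mathcal B\models T'$ by an assignment $b$ on $X$. Extend $b$ to a full assignment $g$, and extend $\sigma$ to an environment for $(\mathcal B,g)$. Let $\sigma_{i+1}\supseteq\sigma$ be an initial segment of it with $\emptyset\ne\Psi(\sigma_{i+1})\subseteq P'$.

3. For finite $D\subseteq\mathit{content}(\sigma_{i+1})$, the ban $\forall(\mathit{Var}(D)-X)\,\neg\bigwedge D$ fails in $\mathcal B$ under $b$. It is therefore not in $\Theta$, so it fails in $\mathcal A_i$ under $a$. By compactness, there are a small $\mathcal A_{i+1}\succeq\mathcal A_i$ and an extension $a_{i+1}$ of $a$, with small domain, that makes $\mathit{content}(\sigma_{i+1})$ true.

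The union of the $\mathcal A_i$ belongs to $P$, and the union of the $a_i$ is a full assignment to it. By elementarity and part 1, the union of the $\sigma_i$ is an environment for this world. By part 2, $\Psi$ conjectures a nonempty subclass of $P'$ at unboundedly many stages. This is a contradiction. ∎

### 5.7. Proof of Proposition (23) and Corollary (24)

We use the notation of Section 5.4. Since $\kappa$ is singular, $\theta<\kappa$. Let the domain of $\mathcal S_z$ be the disjoint union of $\mathcal W_0$, $\mathcal W_1$ and $\lambda$. Interpret $R_m$ by $\mathcal W_m$. Let $K$ hold exactly of the pairs $(W,i)$ with $W\in\mathcal W_0\cup\mathcal W_1$, $i<\lambda$ and $(i,z(i))\notin W$. Then $\mathcal S_z\models\chi_m$ iff $z\in\mathcal C_m$.

Let $h$ map $V_\theta$ onto $\mathcal W_0\cup\mathcal W_1$, and send $v_{\theta+\xi}$ to the least $i$ with $\xi\le\kappa_i$. This is a full assignment, and a bounded set of variables names only a bounded subset of $\lambda$. Lemma (31), applied to $w_z=(\mathcal S_z,h)$, gives Proposition (23). ∎

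For Corollary (24), the case $\kappa=\omega$ is [12, Prop. 58]. For regular uncountable $\kappa$, apply Theorem (22). If the $\chi_m$ are equivalent in $T$ to $\exists\forall$ sentences, these sentences verify (22)c. Conversely, given (22)c, each $\chi_m$ is equivalent in $T$ to the conjunction of the finitely many $\exists\forall$ sentences separating its proposition from the others. For singular $\kappa$, Proposition (23) refutes the statement. ∎
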